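# No Active Sets, No Closed Forms: A Short Convergence Proof for On-Manifold Modulated CBF-QPs on a Fixed Compact Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters based on Control Barrier Function Quadratic Programs (CBF-QPs) can stop a robot short of its goal. The on-manifold Modulated CBF-QP of Xue and Figueroa counters this with a tangent guidance constraint. Their main theorem states that, under consistency assumptions on a geodesic cost-to-go, some tuning of the filter yields goal convergence. We replace their active-set analysis by one estimate that uses only the two constraint inequalities. As in the original proof, we consider trajectories that stay in a compact region, and we need a sufficiently large descent margin and a sufficiently small guidance error. Convergence follows for any class-$\mathcal K$ function $\alpha$ if the barrier constraint binds whenever the filter acts, which covers all cases treated in the original proof. It also follows for arbitrary active sets if $\alpha$ is small. This proves the theorem for general control-affine systems when its assumptions hold uniformly in $\alpha$. A planar example with a sliding motion shows that this uniformity cannot be dropped.

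**Keywords:** control barrier functions, liveness, obstacle avoidance, nonsmooth Lyapunov functions

## 1 Introduction

A navigation controller must provide both **safety** and **liveness**. CBF-QPs address safety by projecting a nominal input onto a set of safe inputs (Ames et al. 2019), but the projection can destroy convergence to the goal. Xue and Figueroa (2025), hereafter **XF**, add a constraint that forces motion along the obstacle surface. Their Theorem 6.9 asserts that the resulting on-manifold Modulated CBF-QP (**OnM-MCBF-QP**) reaches the goal asymptotically for some tangential speed $\nu_\phi$ and some class-$\mathcal K$ function $\alpha$.

The proof in XF (Appendix D.3) treats three active sets of the QP in turn. It decomposes two gradients, inverts a Gram matrix to describe the doubly constrained velocity, and then reconciles two sufficient conditions. A fourth active set, in which the guidance constraint binds and the barrier constraint is slack, is not treated.

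Our proof does not solve the QP. Apart from bounded terms that the descent margin absorbs, a feasible velocity raises the geodesic cost by at most a multiple of its **slack in the barrier constraint**. That slack is $\dot h+\alpha(h)$. Subtracting a multiple of $h$ from the Lyapunov function cancels $\dot h$, and the designer can make $\alpha(h)$ small. The contributions are:

1. A one-estimate proof of convergence for trajectories in a compact region, under XF's assumptions and margin condition, when either the barrier constraint binds or $\alpha$ is small (Theorem 5.5).
2. A derivation of XF's Theorem 6.9 for all active sets and for sliding motions, when its assumptions hold uniformly in $\alpha$ (Theorem 5.6).
3. An example in which the assumptions hold on a region that depends on $\alpha$, and no tuning gives convergence (Proposition 5.7).

The printed statement of Theorem 6.9 leaves some conditions implicit, and we state them as hypotheses. XF's proof itself uses compactness, a descent margin that can be raised above a given constant, and a negligible residual. Uniformity in $\alpha$ is our reading of a theorem that selects $\alpha$ after making its assumptions. The example shows that the theorem fails without it once sliding is admitted.

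**Paper Organization.** Section 2 discusses earlier work, Section 3 describes the closed loop, and Section 4 recalls generalized gradients. Section 5 states the results and Section 6 discusses their scope. The proofs are in Appendix A.

## 2 Related Work

Barrier-based QPs can create stable undesirable equilibria (Reis et al. 2021), as well as limit cycles and unbounded trajectories (Mestres et al. 2025). Gonçalves et al. (2023) add a circulation inequality for single integrators and classify the remaining equilibria. Their undesirable equilibria occur where the nominal input opposes the circulation direction, a mechanism close to that of our example. Han et al. (2026) use an auxiliary constraint to certify finite residence near the boundary of the safe set. XF take their guidance direction from the geodesic approximation of Fourie et al. (2024), and their controller is developed further by Xue et al. (2026) and Li et al. (2026).

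Several ingredients below are borrowed. The geodesic cost-to-go, its weighted sum with a nominal Lyapunov function, and the splitting into guidance, normal and residual directions all come from XF. Accounting for boundary detours goes back to the Bug algorithms (Lumelsky and Stepanov 1987). Adding a barrier to a Lyapunov function is the idea behind control Lyapunov–barrier functions (Romdlony and Jayawardhana 2016). The nonsmooth tools are standard (Clarke 1983; Filippov 1988).

What we add is the use of the barrier term to cancel the constraint slack, which removes the active-set analysis. We know of no earlier proof of the theorem other than that of XF.

## 3 Problem Statement

### 3.1 Robot Dynamics and Safety Filter

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^d$, $u\in\mathbb R^p$, target $x^*$, and nominal velocity $F=f+gu_{\rm nom}$. The obstacles follow given $C^1$ motions $x_o(t)$, and $h(x,t)$ is their aggregate $C^1$ barrier function. Let $\phi(x,t)$ be the unit guidance vector. With $\nabla$ denoting the gradient in $x$, put

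$$
n=\frac{\nabla h}{\|\nabla h\|},\qquad P_T=I-\phi\phi^\top-nn^\top .
$$

A **tuning** consists of a number $\nu_\phi>0$ and a class-$\mathcal K$ function $\alpha$. The **slack** of a velocity $v$ is

$$
\sigma[v]=\nabla h^\top v+\partial_t h+\alpha(h). \tag{1}
$$

On $\Omega=\{\sigma[F]<0\}$, the OnM-MCBF-QP applies the **guided velocity** $v_g=f+gu$, where $u$ is the input closest to $u_{\rm nom}$ subject to

$$
\sigma[v_g]\ge0,\qquad \phi^\top v_g\ge\nu_\phi . \tag{2}
$$

Elsewhere the guidance constraint is dropped, so the filter returns $F$.

A **closed-loop trajectory** is a locally absolutely continuous curve on $[0,\infty)$ that has these velocities almost everywhere. Because the feedback is discontinuous, we also allow **sliding**: on $\Sigma=\{\sigma[F]=0,\ h>0\}$, the velocity may be any convex combination of $F$ and $v_g$. To exclude sliding, take $\Sigma$ to be empty. Both convergence theorems then hold with the same proofs.

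### 3.2 Scope & Assumptions

Three conventions are in force throughout.

**(C1) Region.** The relevant region is a set $\mathcal R\subset\mathcal X\times[0,\infty)$ with $\mathcal X$ compact. We study trajectories with $(x(t),t)\in\mathcal R$ for all $t$. Guidance is required on $\mathcal G=\mathcal R\cap(\Omega\cup\Sigma)$.

**(C2) Uniform bounds.** On $\mathcal R$ we have $0\le h\le H$ and $|\partial_th|\le Q$. On $\mathcal G$ we have $\|\nabla h\|\ge m>0$.

**(C3) Regularity.** The field $F$ is continuous away from $x^*$, and $F(x^*)=0$. The guidance manifolds $\mathcal M(t)=\{x:h(x,t)=\epsilon\}$ are $C^1$ hypersurfaces that avoid a fixed neighborhood of $x^*$.

XF invoke (C1) and (C2) through compactness of the relevant configuration space and active set. Convention (C3) makes precise their use of the nominal flow and of the absence of detours at the target.

**Assumption 3.1 (Velocity Bound; XF 3.1).** On $\mathcal G$, $\|v_g\|\le\bar v$.

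**Assumption 3.2 (Nominal Convergence; XF 3.2).** There is a proper $C^1$ function $V_N$, positive definite about $x^*$, with $\nabla V_N^\top F\le0$. The inequality is strict on $\mathcal X\setminus\{x^*\}$.

Fix $\rho>0$ so small that $B=\{V_N<\rho\}$ misses every $\mathcal M(t)$. Compactness gives constants $M,\gamma>0$ with

$$
\|\nabla V_N\|\le M\ \text{ on }\mathcal X,\qquad \nabla V_N^\top F\le-\gamma\ \text{ on }\mathcal X\setminus B. \tag{3}
$$

## 4 Preliminaries

Let $V$ be locally Lipschitz, with Clarke generalized gradient $\partial_CV$. We use three facts from Clarke (1983).

- **Gradient formula** (Theorem 2.5.1). For any null set $N$, the set $\partial_CV(z)$ is the convex hull of all limits of gradients of $V$ at differentiability points $z_i\to z$ with $z_i\notin N$.
- **Support function** (Proposition 2.1.2). For every vector $e$,
$$\max_{\zeta\in\partial_CV(z)}\zeta^\top e=\limsup_{z'\to z,\ \tau\downarrow0}\frac{V(z'+\tau e)-V(z')}{\tau}.$$
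- **Chain rule** (Theorem 2.3.10). If $\Psi$ is $C^1$, then $\partial_C(V\circ\Psi)(z)\subset D\Psi(z)^\top\partial_CV(\Psi(z))$.

For $z=(x,t)$, write $\zeta=(\zeta_x,\zeta_t)$ and

$$
\dot V[v]=\max_{\zeta\in\partial_CV(x,t)}\big(\zeta_x^\top v+\zeta_t\big).
$$

This expression is convex in $v$. By the second fact, every locally absolutely continuous curve satisfies

$$
\frac{d}{dt}V(x(t),t)\le\dot V[\dot x(t)]\quad\text{for almost every }t. \tag{4}
$$

## 5 Theoretical Guarantees

**Definition (Geodesic Cost-to-Go; XF Appendix D.2).** From $(x,t)$, follow the nominal flow until it meets the guidance manifold. Follow a geodesic of the manifold to an exit point, resume the nominal flow, and repeat. The cost $V_G(x,t)\ge0$ is the total length of these geodesic detours.

The following inequalities are required at every point of $\mathcal G$ and for every $\zeta\in\partial_CV_G$ at that point.

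**Assumption 5.1 (Regularity; XF 6.5).** The cost $V_G$ is locally Lipschitz near $\mathcal R$, and $\|\zeta_x\|\le L$.

**Assumption 5.2 (Guidance Consistency; XF 6.6).** For a positive nondecreasing function $c_G$,

$$
\nu\,\zeta_x^\top\phi+\zeta_t\le-c_G(\nu)\qquad\text{for all }\nu\ge\nu_\phi .
$$

**Assumption 5.3 (Bounded Residual; XF 6.7).** $\|P_T\zeta_x\|\le\epsilon_G$.

**Assumption 5.4 (Control Authority; XF 6.8).** The constraints (2) are feasible on $\mathcal G$. XF's condition, that $g^\top\phi$ and $g^\top n$ are linearly independent, ensures this.

**Interpretation of Assumptions.** XF use the obstacle states as variables. Their inequalities imply ours by the chain rule, with $\zeta_t=\sum_o\zeta_{G,o}^\top\dot x_o$ in their notation. They obtain $L$ from compactness. We do not need their lower bound on the nominal speed or their bound on $P_T\nabla V_N$.

As in XF, let $\bar q$ be an upper bound for $|\alpha(h)+\partial_th|/\|\nabla h\|$ on $\mathcal G$. Their proof ends by choosing $\nu_\phi$ with $c_G(\nu_\phi)>L\bar q$, after discarding several multiples of $\epsilon_G$. Only one of those terms arises here, and we keep it. Define the **margin**

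$$
\delta=c_G(\nu_\phi)-L\bar q-\epsilon_G\bar v. \tag{5}
$$

We call (C1)–(C3) and Assumptions 3.1, 3.2 and 5.1–5.4 the **standing hypotheses**.

**Theorem 5.5 (Convergence for a Given Tuning).** *Fix a tuning for which the standing hypotheses hold and $\delta>0$. Suppose that either*

*(a) the barrier constraint binds on $\mathcal G$, that is, $\sigma[v_g]=0$ there; or*

*(b) $\displaystyle \frac Lm\,\alpha(H)<\frac{\gamma\delta}{\gamma+M\bar v}$.*

*Then every closed-loop trajectory that stays in $\mathcal R$ converges to $x^*$.*

**Proof:** See Appendix A.1. ∎

Condition (a) describes the active sets treated by XF. Condition (b) places no restriction on the active set, and it yields their theorem.

**Theorem 5.6 (Asymptotic Convergence; XF Theorem 6.9).** *Suppose the standing hypotheses hold on one region $\mathcal R$ for all tunings with $\alpha(s)=ks$, $0<k\le1$. Suppose their constants and $c_G$ are independent of the tuning, except that $\bar v$ may depend on $\nu_\phi$. If $c_G$ is unbounded and $\epsilon_G$ is sufficiently small, then there exist $\nu_\phi>0$ and a class-$\mathcal K$ function $\alpha$ for which every closed-loop trajectory that stays in $\mathcal R$ converges to $x^*$.*

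**Proof:** See Appendix A.2. ∎

Unboundedness of $c_G$ serves only to justify XF's choice of $\nu_\phi$. For static obstacles it is no restriction: there $\zeta_t=0$, so $c_G(\nu)$ may be replaced by $\nu c_G(1)$.

**Proposition 5.7 (Failure with a Slack Barrier Constraint).** *There are a planar system with one static convex obstacle and an initial state from which every tuning admits a closed-loop trajectory that does not converge. If $\alpha$ is unbounded, this trajectory ends by sliding in place. It then stays in a compact region, depending only on $\alpha$, where the standing hypotheses hold with $\epsilon_G=0$ and $c_G$ linear.*

**Proof:** See Appendix A.3. ∎

In this example $\delta>0$ for large $\nu_\phi$. Hence the alternative (a) or (b) cannot be deleted from Theorem 5.5, and uniformity in $\alpha$ cannot be deleted from Theorem 5.6.

## 6 Discussion and Future Directions

The convergence proof uses the guided velocity only through (2), the speed bound and, where assumed, condition (a). Under (b), the objective of the QP is therefore irrelevant, and any feasible input that respects the speed bound will do.

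The result remains conditional, as it is in XF. We do not prove that trajectories exist and stay in $\mathcal R$, or that a numerical geodesic approximation satisfies the assumptions. Those assumptions are demanding. Reducing $\alpha$ enlarges the set on which guidance must be consistent. Moreover, near a nominal ray that grazes a disc, the detour length grows like the square root of the offset, so it is not Lipschitz there.

The construction of $V_G$ enters our proof only through Lemma A.1. Any nonnegative function that satisfies Assumptions 5.1–5.3 can take its place, provided the conclusions of that lemma hold. Constructing such functions for concrete obstacle families is a natural next step.

## A Supplementary Proofs

### A.1 Proof of Theorem 5.5

**Lemma A.1 (Nominal Motion).** *Under the standing hypotheses:*

*(i) $\dot V_G[F]\le0$ at every point of $\mathcal R$ with $x\ne x^*$;*

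*(ii) no point of $\mathcal G$ has $x\in B$.*

*Proof.* (i) If $x\notin\mathcal M(t)$, a short nominal motion does not change the detours ahead. Hence $\nabla V_G^\top F+\partial_tV_G=0$ at differentiability points outside the null set $\{(x,t):x\in\mathcal M(t)\cup\{x^*\}\}$. Since $F$ is continuous away from $x^*$, the gradient formula extends this identity to every generalized gradient.

(ii) Nominal trajectories from the open set $B$ stay in $B$ and make no detour. So $V_G=0$ and $\partial_CV_G=\{0\}$ there, which Assumption 5.2 forbids on $\mathcal G$. ∎

To prove the theorem, set $\kappa=0$ under (a) and $\kappa=L/m$ otherwise. Let

$$
w=\frac{\delta}{\gamma+M\bar v},\qquad \eta=w\gamma-\kappa\alpha(H).
$$

Either hypothesis gives $\eta>0$. We claim that, at points of $\mathcal R$ with $x\notin B$, every closed-loop velocity $v$ satisfies

$$
\dot V_G[v]+w\nabla V_N^\top v\le-w\gamma+\kappa\sigma[v]. \tag{6}
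$$

The velocity $F$ is used only where $\sigma[F]\ge0$, so for $v=F$ the claim follows from Lemma A.1(i) and (3).

For $v=v_g$, equations (1) and (2) give $|n^\top v|\le\bar q+\sigma[v]/m$ and $\phi^\top v\ge\nu_\phi$. By the definition of $P_T$ and Assumptions 3.1 and 5.1–5.3, every $\zeta\in\partial_CV_G$ satisfies

$$
\begin{aligned}
\zeta_x^\top v+\zeta_t
&=\big[(\phi^\top v)\,\zeta_x^\top\phi+\zeta_t\big]+(\zeta_x^\top n)(n^\top v)+(P_T\zeta_x)^\top v\\
&\le-c_G(\nu_\phi)+L\big(\bar q+\sigma[v]/m\big)+\epsilon_G\bar v\\
&=-\delta+\kappa\sigma[v].
\end{aligned}
$$

Under (a), the last equality holds because $\sigma[v]=0$. Adding $w\nabla V_N^\top v\le wM\bar v=\delta-w\gamma$ gives (6). The left side of (6) is convex in $v$ and the right side is affine, so (6) also holds for sliding velocities.

Now consider, along the trajectory, the nonnegative and locally absolutely continuous function

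$$
W=V_G+wV_N+\kappa(H-h).
$$

By (4), (6) and (1), at almost every time with $x(t)\notin B$,

$$
\frac{dW}{dt}\le-w\gamma+\kappa\sigma[\dot x]-\kappa\frac{dh}{dt}=-w\gamma+\kappa\alpha(h)\le-\eta .
$$

The trajectory therefore enters $B$ in finite time. There $\dot x=F$ by Lemma A.1(ii), so $V_N$ is nonincreasing and the trajectory stays in $B$. The limit $\ell$ of $V_N$ must be zero, because for $\ell>0$ the function $\nabla V_N^\top F$ has a negative maximum on the compact set $\mathcal X\cap\{V_N\ge\ell\}$. Hence $x(t)\to x^*$. ∎

### A.2 Proof of Theorem 5.6

The bound $\bar q=(H+Q)/m$ is valid for every $k\in(0,1]$. Choose $\nu_\phi$ with $c_G(\nu_\phi)>L\bar q$. The smallness required of the residual is

$$
\epsilon_G<\frac{c_G(\nu_\phi)-L\bar q}{\bar v}.
$$

Then $\delta$ is positive and independent of $k$. Since $\alpha(H)=kH$, condition (b) of Theorem 5.5 holds for all sufficiently small $k$. ∎

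### A.3 Proof of Proposition 5.7

Take

$$
\dot x=(u_1,\ u_1+u_2),\qquad x^*=0,\qquad F(x)=-\sqrt2\,\frac{x}{\|x\|},\qquad V_N=\|x\|^2,
$$

with $F(0)=0$. The obstacle consists of the points within distance $1/4$ of the segment $[-10,2]\times\{3/4\}$, so its upper face lies on $x_2=1$. Let $\epsilon=0$, and choose a $C^1$ barrier function that equals $x_2-1$ near the ray $D=\{(s,s):s\ge1\}$.

From a safe point near $D$, the nominal trajectory meets the upper face at $(x_1/x_2,1)$. The shorter detour runs to the right and ends at a fixed exit point. With guidance along this detour, we have near $D$

$$
\phi=(1,0),\qquad n=(0,1),\qquad P_T=0,\qquad V_G=\text{const}-x_1/x_2 .
$$

Let $\mathcal X$ be a thin compact neighborhood of any compact segment of $D\setminus\{(1,1)\}$, and let $\mathcal R=\mathcal X\times[0,\infty)$. The matrix $g$ is constant and invertible, so the QP is feasible and its solution is bounded on $\mathcal R$. Also $\phi^\top\nabla V_G=-1/x_2$. The standing hypotheses therefore hold with $\epsilon_G=0$ and $c_G(\nu)=\nu/\max_{\mathcal X}x_2$.

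On $D$ we have $F=(-1,-1)$, $u_{\rm nom}=(-1,0)$ and $\sigma[F]=\alpha(h)-1$. The input closest to $u_{\rm nom}$ with $u_1\ge\nu_\phi$ is $(\nu_\phi,0)$. It satisfies the barrier constraint strictly, so it solves the QP, and

$$
v_g=(\nu_\phi,\nu_\phi)=-\nu_\phi F .
$$

Start at $(2,2)$. The robot moves outward along $D$ while $\alpha(h)<1$ and inward while $\alpha(h)>1$.

If $\alpha$ never reaches $1$, the robot escapes to infinity. Otherwise, and in particular if $\alpha$ is unbounded, it arrives in finite time at the point of $D$ where $\alpha(h)=1$. This point lies in $\Sigma$, and the sliding velocity $(v_g+\nu_\phi F)/(1+\nu_\phi)=0$ keeps the robot there. The segment it traverses depends only on $\alpha$. In neither case does the robot converge to $x^*$. ∎
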